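\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title{Navigation by Noise Alone and a Sharp Speed Limit for Memoryless Feedback under Random Actuator Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the control channels lets a smooth feedback law stabilize a point globally on a bounded non-convex domain or a compact manifold, with a deterministic drift doing the work near the target. This note shows that for fully actuated systems of dimension $d\ge2$ the drift can be removed, and determines the price exactly. The main result is a lower bound for smooth memoryless laws that have no drift, or whose actuators reverse sign at unobserved Poisson times. On almost every convergent path, the integral of the squared distance to the target grows asymptotically at least like $4(d+2)\kappa^{-1}\log T$, where $\kappa$ measures the squared slope of the divergence of the feedback at the target. This holds from every other initial point if the noise is nondegenerate off the target, and in general from almost every point, for paths that avoid the boundary. On such paths the distance cannot be $o(t^{-1/2})$. An explicit drift-free law attains the bound, including its constant. On Euclidean domains this law is a quadratic polynomial that does not depend on the obstacles. We also find the sharp bound for $C^{1,\gamma}$ laws that are smooth off the target.
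\end{abstract}

\section{Introduction}

Topology usually prevents a continuous feedback law from stabilizing a point globally on a domain with obstacles or on a compact manifold \cite{KR,BB}. Elamvazhuthi \cite{E} showed that adding Stratonovich noise to the control channels removes this obstruction. In that construction the noise brings the state near the target, and a drift then takes over and produces a local exponential Lyapunov inequality. Without the drift, the Euclidean law of \cite{E} repels the state from the target. We ask whether a better choice of noise can do both jobs, and how fast. The question matters because Brownian motion is symmetric. A drift-free law behaves identically when the sign of the actuators is reversed, so it needs neither knowledge of that sign nor an adaptive gain such as that of Nussbaum \cite{Nu}.

We show that on every bounded connected smooth domain in $\R^d$, $d\ge2$, with the target at the origin, the reflected diffusion
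\begin{equation}\label{eq:intro}
dX=\Bigl(|X|^2I-\frac{2(d+1)}{d+3}XX^\top\Bigr)\circ dW+n(X)\,d\varphi
\end{equation}
is asymptotically stable in the large, with $\E|X(t)|^2=O(1/t)$. Our main result says that this law is optimal, both in its exponent and, after normalizing the gain, in the constant of its pathwise quadratic cost. The comparison class contains all smooth drift-free laws, with any number of Brownian motions. It also contains all smooth laws with drift as soon as the actuators reverse at Poisson times, however rarely. We then construct drift-free laws with one independent noise per channel, which is the exact form required in \cite{E}.

The closest obstruction that we know is the trace criterion of Arnold, Crauel and Wihstutz \cite{ACW}. It rests on Liouville's formula, by which linear Stratonovich noise cannot stabilize a linear drift of nonnegative trace. Zero drift is the critical case, and our bound measures what nonlinear noise can achieve there. We know of no earlier rate bound for this case. Several qualitative facts are known. Symmetric random walks by homeomorphisms of the line oscillate \cite{DKNP}, whereas in higher dimensions the drift of an elliptic diffusion can be absorbed into the Stratonovich correction \cite{ELL}. Isotropic flows can synchronize with a zero Lyapunov exponent \cite{CGS}, and stabilizers using artificial noise are designed from Lyapunov functions in \cite{Ni}. The shape of the matrix in \eqref{eq:intro} appears in the work of Maurelli \cite{Ma}, who uses it near infinity, with a different coefficient, to prevent explosion.

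The lower bound has two ingredients: i) a change of probability makes the closed loop preserve volume, at a cost per unit time that is quadratic in the distance to the target, and ii) a volume-preserving process cannot spend a long time in a small ball. Fast convergence would make the cost in i) too small to account for ii).

\section{Domains and Manifolds with Actuator Reversals}

Let $d\ge2$. The state space $M$ is either the closure of a bounded connected open set $\Gamma\subset\R^d$ with smooth boundary, or a connected compact $d$-dimensional Riemannian manifold without boundary. Fix an interior target $x_{eq}$, and let $r(x)$ be the Euclidean or Riemannian distance to it. Near the target we use Euclidean or normal coordinates, so that $x_{eq}=0$ and $r(x)=|x|$.

As in \cite{E}, smooth control vector fields $A_1,\dots,A_m$ span every tangent space. A feedback law is therefore described by vector fields $g_0,g_1,\dots,g_k$, each a combination of the $A_i$. The closed loop is
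\begin{equation}\label{eq:sde}
dX=S(t)g_0(X)\,dt+\sum_{j=1}^k g_j(X)\circ dW^j+n(X)\,d\varphi .
\end{equation}
Here $W$ is a standard Brownian motion, and $n\,d\varphi$ is reflection along the inward normal \cite{LS}, absent if there is no boundary. The actuator sign $S(t)\in\{-1,1\}$ flips at the jumps of an independent Poisson process $N$ of rate $\mu>0$. It also multiplies the noise, but we have absorbed it there, since $\int S\,dW$ is again a Brownian motion independent of $S$. If $g_0=0$, then $S$ plays no role and the generator is $L=\frac12\sum_{j=1}^kg_j^2$.

\begin{definition}[Laws]
Let $0<\gamma\le1$. A \emph{$C^{1,\gamma}$ law} consists of $C^{1,\gamma}$ vector fields $g_0,\dots,g_k$ that vanish at $x_{eq}$ and are smooth elsewhere. It is \emph{drift-free} if $g_0=0$. It is \emph{nondegenerate} if $g_1,\dots,g_k$ span the tangent space at every $x\ne x_{eq}$.
\end{definition}

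Smooth laws are covered by $\gamma=1$. The It\^o coefficients of \eqref{eq:sde} are $O(r)$. Hence a solution started off the target never hits it, and is uniquely defined for all time.

\begin{definition}[Asymptotic stability in the large \cite{Kh}]
A law is \emph{stabilizing} if, for both values of $S(0)$, we have $X(t)\to x_{eq}$ almost surely from every initial point, and
\[
\lim_{x\to x_{eq}}\mathbb P_x\Bigl\{\sup_{t\ge0}r(X(t))>\varepsilon\Bigr\}=0\quad\text{for all }\varepsilon>0 .
\]
\end{definition}

Multiplying a drift-free law by $\sigma$ speeds up time by $\sigma^2$, so constants can be compared only after normalizing the gain. In the coordinates above, set
\[
h_j=\dv g_j,\qquad \tau_j=h_j(0),\qquad \eta_j=h_j-\tau_j,
\]
and define
\begin{equation}\label{eq:kappa}
\kappa=\limsup_{x\to0}\frac{\mu^{-1}\eta_0(x)^2+\sum_{j=1}^k\eta_j(x)^2}{|x|^{2\gamma}}<\infty .
\end{equation}
The rescaling multiplies $\kappa$ by $\sigma^2$. For smooth laws and $\gamma=1$, $\kappa$ depends only on $\mu$ and on second derivatives at the target. Adding divergence-free fields, however large, does not change it.

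\begin{problem}\label{prob}
Among stabilizing $C^{1,\gamma}$ laws with a given $\kappa$, determine the slowest possible growth of the cost
\[
J_T=\int_0^T r(X(t))^{2\gamma}\,dt .
\]
\end{problem}

\section{Analysis}

We begin with the lower bound. It assumes no stability, and we read $1/0$ as $+\infty$.

\begin{theorem}\label{thm:lower}
Fix a $C^{1,\gamma}$ law, a rate $\mu>0$ and an initial sign. The inequality
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac{J_T}{\log T}\ \ge\ \frac{4(d+2\gamma)}{\gamma\kappa}
\end{equation}
holds in the following two senses.
\begin{enumerate}
\item[(i)] For almost every initial point, it holds almost surely on the event that $X$ converges to $x_{eq}$ without touching the boundary, if there is one.
\item[(ii)] If the law is nondegenerate, then for every initial point other than $x_{eq}$ it holds almost surely on the event that $X$ converges to $x_{eq}$.
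\end{enumerate}
\end{theorem}

\begin{proof}
Take a small coordinate ball $U=\{|x|<r_0\}$, away from the boundary, on which $|\eta_0|\le\mu/2$. Let $\zeta$ be the exit time from $U$. For $t<\zeta$ put $\beta_t=-S(t-)\eta_0(X(t))/(2\mu)$ and
\begin{align*}
\log H_t&=\sum_{j=1}^k\Bigl(\frac12\int_0^t\eta_j(X)\,dW^j-\frac18\int_0^t\eta_j(X)^2\,du\Bigr)\\
&\quad+\int_0^t\log(1+\beta_u)\,dN_u-\mu\int_0^t\beta_u\,du,\\
Z_t&=\sum_{j=1}^k\tau_jW^j(t)+\int_0^t\tau_0S(u)\,du .
\end{align*}
The Girsanov weight $H$ gives $W^j$ the drift $\eta_j/2$ and changes the flip rate to $\mu-S\eta_0/2$. The latter adjustment is the one used in the zig-zag sampler \cite{BFR} to prescribe an invariant measure.

\emph{Step 1: a volume inequality.} We claim that for all $\varepsilon>0$ and all Borel $f\ge0$,
\begin{multline}\label{eq:vol}
\sum_{s=\pm1}\int_U\varepsilon|x|^{2\gamma}\,
\E_{x,s}\Bigl[\int_0^\zeta H_te^{Z_t-\varepsilon J_t}f(X(t))\,dt\Bigr]dx\\
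\le2\int_Uf\,dx .
\end{multline}

Fix an annulus $K=\{\delta<|x|<r_0\}$. Modify the fields $g_j$ and the functions $\eta_0$ and $w=\varepsilon|x|^{2\gamma}$ outside $K$, so that they become smooth and compactly supported on $\R^d$, with $|\eta_0|\le\mu$ and $w\ge0$. Set $h_j=\dv g_j$ for all $j$. For $j\ge1$ keep the constants $\tau_j$ and set $\eta_j=h_j-\tau_j$. In the definition of $Z$, replace $\tau_0$ by $(h_0-\eta_0)(X(u))$. Nothing changes before the process leaves $K$.

For the modified process on $\R^d$ and $0\le f\in C_c^\infty(\R^d)$, let
\[
v(t,x,s)=\E_{x,s}\Bigl[H_te^{Z_t-\int_0^tw(X)du}f(X(t))\Bigr].
\]
All coefficients and their derivatives are bounded, and $|\beta|\le1/2$. Differentiation under the expectation shows that $v$ is smooth in $x$. It vanishes outside a fixed compact set, because distant points do not move. Writing $\bar v(t,x,s)=v(t,x,-s)$, the backward equation is
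\begin{align*}
\partial_tv&=\sum_{j=1}^k\Bigl[\tfrac12g_j^2+(\tau_j+\tfrac12\eta_j)g_j+\tfrac12\tau_j(\tau_j+\eta_j)\Bigr]v\\
&\quad+s(g_0+h_0-\eta_0)v+(\mu-\tfrac12s\eta_0)(\bar v-v)-wv .
\end{align*}
This can be rearranged as
\begin{align*}
\partial_tv&=\frac12\sum_{j=1}^k(g_j+h_j)(g_j+\tau_j)v+s(g_0+h_0)v\\
&\quad+\Bigl[(\mu-\tfrac12s\eta_0)\bar v-(\mu+\tfrac12s\eta_0)v\Bigr]-wv .
\end{align*}
For any function $F$, the expression $(g_j+h_j)F$ is the divergence of the vector field $Fg_j$. So the first line integrates to zero in $x$. The bracket sums to zero over $s$. Therefore
\[
\frac{d}{dt}\sum_s\int v\,dx=-\sum_s\int wv\,dx .
\]
Since $v\ge0$, we obtain $\int_0^\infty\sum_s\int wv\,dx\,dt\le2\int f\,dx$. Both sides are integrals of $f$ against positive measures, so the inequality extends to Borel $f\ge0$, which we may take to vanish outside $U$. Now discard initial points outside $K$ and times after the exit from $K$, and let $\delta\downarrow0$. The origin is never hit, so monotone convergence gives \eqref{eq:vol}.

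\emph{Step 2: the cost of the change of probability.} Compensating the Poisson integral gives
\[
\log H_t=Y_t-\int_0^t\Bigl[\frac18\sum_{j=1}^k\eta_j^2+\mu\bigl(\beta-\log(1+\beta)\bigr)\Bigr]du ,
\]
where $Y$, stopped at $\zeta$, is a martingale with $\langle Y\rangle_t\le CJ_t$. By the strong law for martingales, $Y_t$ converges if $\langle Y\rangle_\infty<\infty$ and is $o(\langle Y\rangle_t)$ otherwise. Also,
\[
\mu\bigl(\beta-\log(1+\beta)\bigr)=(1+o(1))\frac{\eta_0^2}{8\mu}\quad\text{as }x\to0 .
\]
Thus, almost surely on $\Omega_0=\{\zeta=\infty,\ X(t)\to0\}$, for each $\varepsilon>0$ there is a finite random $C$ such that
\[
\log H_t\ge-(\kappa/8+\varepsilon)J_t-C\quad\text{for all }t .
\]

Apply \eqref{eq:vol} to the integrable function $f=|x|^{-p}$, where $0<p<d$, and put $\lambda=\kappa/8+2\varepsilon$. The expectation in \eqref{eq:vol} is finite for both signs and all rational $\varepsilon$ and $p$, unless $x$ belongs to a Borel null set $\mathcal N\subset U$. We include $0$ in $\mathcal N$. As $J$ is increasing, for $x\in U\setminus\mathcal N$ we have, almost surely on $\Omega_0$,
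\begin{equation}\label{eq:key}
\sup_{T>0}\ e^{-\lambda J_T}\int_0^Te^{Z_t}|X(t)|^{-p}\,dt<\infty .
\end{equation}

\emph{Step 3: all $\tau_j$ vanish.} Then $Z=0$. Jensen's inequality gives
\[
\int_0^T|X(t)|^{-p}\,dt\ge T\,(J_T/T)^{-p/(2\gamma)} .
\]
Taking logarithms in \eqref{eq:key},
\[
\lambda J_T+\frac p{2\gamma}\log J_T\ge\Bigl(1+\frac p{2\gamma}\Bigr)\log T-C .
\]
Hence $\liminf J_T/\log T\ge(1+p/(2\gamma))/\lambda$. Letting $p\uparrow d$ and $\varepsilon\downarrow0$ proves \eqref{eq:lower} on $\Omega_0$.

\emph{Step 4: some $\tau_j$ is nonzero.} In this case the cost is much larger. The process
\[
\tilde Z_t=Z_t+\frac{\tau_0}{2\mu}\bigl(S(t)-S(0)\bigr)
\]
is a martingale with bounded jumps, and $\langle\tilde Z\rangle_t=(\tau_0^2/\mu+\sum_{j\ge1}\tau_j^2)t$. Stop it when it leaves $(-T^{3/8},T^{1/4})$. By optional stopping, it exits below with probability $O(T^{-1/8})$, and the mean exit time is $O(T^{3/4})$. Consequently
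\[
\mathbb P\Bigl\{\sup_{t\le T}\tilde Z_t<T^{1/4}\Bigr\}=O(T^{-1/8}).
\]
The Borel--Cantelli lemma along powers of two shows that $\sup_{t\le T}Z_t\ge\frac12T^{1/4}$ eventually. By the Gaussian tail bound, the oscillation of $Z$ on $[t,t+1]$ is almost surely $O(\log t)$. So $\log\int_0^Te^{Z_t}dt\ge\frac14T^{1/4}$ eventually. Since $|X|<r_0$, \eqref{eq:key} gives $\lambda J_T\ge\frac14T^{1/4}-C$, and \eqref{eq:lower} again holds on $\Omega_0$.

\emph{Step 5: general initial points.} A convergent path eventually stays in $U$, and \eqref{eq:lower} is unaffected by a time shift. By the Markov property and Fubini's theorem, almost every convergent path that violates \eqref{eq:lower} lies in $\mathcal N$ at almost every sufficiently large time. It remains to show that the time spent in $\mathcal N$ is zero.

Until it meets the boundary, $X$ follows a stochastic flow of local diffeomorphisms of the interior of $M\setminus\{x_{eq}\}$ \cite[Sec.~4.7]{Ku}, composed over the intervals between flips. Preimages of $\mathcal N$ are therefore null, and Fubini's theorem proves (i). For (ii), Krylov's estimate \cite[Sec.~2.2]{Kr} implies that an It\^o process with bounded coefficients and uniformly positive definite diffusion matrix spends zero time in any Lebesgue null set. Apply this from each rational time until the next exit from each annulus $K$ with rational $\delta$.
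\end{proof}

\paragraph{Consequences for convergence rates}
On any path satisfying \eqref{eq:lower},
\[
\limsup_{t\to\infty}\ t\,r(X(t))^{2\gamma}\ge\frac{4(d+2\gamma)}{\gamma\kappa}.
\]
For a stabilizing law, the event in (i) has positive probability from all points near the target. Fatou's lemma and the inequality $\E r^{2\gamma}\le(\E r^2)^\gamma$ then give
\begin{equation}\label{eq:mslower}
\limsup_{t\to\infty}\ t^{1/\gamma}\,\E_x\,r(X(t))^2>0
\end{equation}
for almost every such point. In particular, no smooth stabilizing law for \eqref{eq:sde} has mean-square error $o(1/t)$ from all initial points.

\section{An Optimal Law}

Set $b=(d-1)/(d+3\gamma)$, and let $e_1,\dots,e_d$ be the coordinate vectors. On a Euclidean domain we use the drift-free law
\begin{equation}\label{eq:law}
g_j(x)=|x|^{\gamma-1}\bigl(|x|^2e_j-(1+b)x_jx\bigr),\quad j=1,\dots,d .
\end{equation}
For $\gamma=1$ this is \eqref{eq:intro}. The noise in \cite{Ma} corresponds to $b=1/\gamma$. On a manifold we use the $d+m$ fields $\chi g_j$ and $(1-\chi)A_i$, where the smooth cutoff $\chi$ is supported in the normal chart and equals one near the target.

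\begin{theorem}\label{thm:upper}
For each $\gamma\in(0,1]$, this is a nondegenerate stabilizing $C^{1,\gamma}$ law, and it is smooth if $\gamma=1$. It satisfies
\begin{equation}\label{eq:ms}
\sup_{x\in M}\E_x\,r(X(t))^2\le Ct^{-1/\gamma}.
\end{equation}
From every $x\ne x_{eq}$, almost surely, $r(X(t))=t^{-1/(2\gamma)+o(1)}$ and
\[
\lim_{T\to\infty}\frac{J_T}{\log T}=\frac{4(d+2\gamma)}{\gamma\kappa}.
\]
\end{theorem}

Rescaling produces any $\kappa>0$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} solve Problem~\ref{prob}. The passage from local to global stability follows the principle of \cite{Kh,E}. We give it in Lyapunov form in order to retain the rate.

\begin{lemma}\label{lem:global}
Consider a nondegenerate drift-free law. Suppose that on a punctured ball around the target there is a smooth function $V_0$, bounded above and below by positive multiples of $r^2$, with $LV_0<0$. Then the law is stabilizing. If $LV_0\le-c_0r^{2+2\gamma}$ with $c_0>0$, then \eqref{eq:ms} holds.
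\end{lemma}

\begin{proof}
Put $V_0(0)=0$, and choose $\delta>0$ so that $\{V_0\le5\delta\}$ is compact in the ball. Take a smooth function $\psi$ on $M$ with finitely many critical points, equal near the boundary to the distance from the boundary. The interior of $M$ is connected and $d\ge2$, so a diffeomorphism compactly supported in the interior moves all these points into $B=\{V_0<\delta\}$. We may thus assume that $d\psi\ne0$ on $M\setminus B$. On this compact set, for large $\lambda$,
\[
Le^{\lambda\psi}=e^{\lambda\psi}\Bigl(\lambda L\psi+\frac{\lambda^2}2\sum_j(g_j\psi)^2\Bigr)>0 .
\]
For small $\varepsilon>0$, the function $\Phi=3\delta-\varepsilon e^{\lambda\psi}$ takes values in $(2\delta,3\delta)$. It satisfies $L\Phi<0$ off $B$ and $\partial_n\Phi\le0$ on the boundary.

Let $F$ be smooth and concave, with $F(z)=z$ for $z\le-\delta$ and $F(z)=0$ for $z\ge\delta$. The function $V=\Phi+F(V_0-\Phi)$ equals $V_0$ on $B$ and equals $\Phi$ where $V_0\ge4\delta$. Extend it by $\Phi$ to all of $M$. On the transition region $V\ge\delta$ and
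\[
LV\le(1-F')L\Phi+F'LV_0<0 .
\]
So $V$ is comparable to $r^2$ on $M$, $LV<0$ off the target, and $\partial_nV\le0$.

By It\^o's formula, $V(X(t))+\int_0^t|LV(X)|du$ is a nonnegative supermartingale. The maximal inequality gives stability in probability. Moreover, $V(X(t))$ converges and $\int_0^\infty|LV(X)|du<\infty$, which forces the limit to be zero. Under the last hypothesis, compactness gives $LV\le-c_1V^{1+\gamma}$ off the target, with $c_1>0$. By Jensen's inequality the nonincreasing function $y(t)=\E V(X(t))$ satisfies $y'\le-c_1y^{1+\gamma}$ almost everywhere. Hence $y(t)\le(c_1\gamma t)^{-1/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The fields \eqref{eq:law} are homogeneous of degree $1+\gamma$ and smooth off the origin, hence $C^{1,\gamma}$. The matrix with columns $g_j$ has eigenvalues $r^{1+\gamma}$ and $-br^{1+\gamma}$, so the law is nondegenerate. Put
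\[
c=d-1-\gamma b=(d+2\gamma)b .
\]
Near the target, direct differentiation gives
\begin{gather*}
g_j\log r=-br^{\gamma-1}x_j,\qquad \sum_jg_j(r^{\gamma-1}x_j)=cr^{2\gamma},\\
h_j=-\bigl(d-1+(d+\gamma)b\bigr)r^{\gamma-1}x_j=-2cr^{\gamma-1}x_j .
\end{gather*}
Therefore $\kappa=4c^2$, and
\begin{equation}\label{eq:logr}
L\log r=-\tfrac12bc\,r^{2\gamma},\qquad \sum_j(g_j\log r)^2=b^2r^{2\gamma}.
\end{equation}
It follows that
\[
Lr^2=(2b^2-bc)r^{2+2\gamma}=-b^2(d-2+2\gamma)r^{2+2\gamma}.
\]
Lemma~\ref{lem:global} with $V_0=r^2$ proves stabilization and \eqref{eq:ms}.

Next apply It\^o's formula to a function equal to $\log r$ near the target and constant outside a small ball. Its martingale part has quadratic variation at most $CJ_t$. Since $r(X(t))\to0$, \eqref{eq:logr} and the strong law for martingales force $J_t\to\infty$ and
\[
\log r(X(t))=-\bigl(\tfrac12bc+o(1)\bigr)J_t .
\]
Thus $dJ_t/dt=\exp(-(\gamma bc+o(1))J_t)$. Integrating,
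\[
\frac{J_T}{\log T}\to\frac1{\gamma bc}=\frac{4(d+2\gamma)}{\gamma\kappa}.
\]
The last two displays also give the exponent of $r(X(t))$.
\end{proof}

\paragraph{Role of the hypotheses}
The speed limit depends on the regularity at the target. With $\gamma=0$ and $0<b<(d-1)/2$, the fields \eqref{eq:law} are Lipschitz and $Lr^2=-b(d-1-2b)r^2$. The proof of Lemma~\ref{lem:global} then gives exponential convergence in mean square.

A stabilizing drift-free law needs $k\ge2$ and $d\ge2$. If $k=1$, then $X(t)=\exp(W(t)g_1)X(0)$ until the boundary is reached. Paths that avoid the boundary therefore return to $X(0)$ at arbitrarily large times. In dimension one, the generator is that of the single field $(\sum_j|g_j|^2)^{1/2}\partial_x$, and the same argument applies.

\section{One Independent Noise per Channel}

The law \eqref{eq:law} feeds each Brownian motion into several channels, whereas \cite{E} requires $g_i=a_iA_i$ with scalar gains $a_i$. The gains $a_i=|x|^2$ used there correspond to $\gamma=1$ and $b=-1$, for which $L\log r=dr^2/2>0$. Nevertheless, the existence statements in \cite[Thms.~4 and~9]{E} remain true for $d\ge2$ with all drift controls equal to zero.

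\begin{theorem}\label{thm:diag}
There are gains $a_1,\dots,a_m$, positive off the target, for which the drift-free law $g_i=a_iA_i$ is stabilizing. They can be chosen to have either of the following properties.
\begin{enumerate}
\item[(a)] They belong to $C^\infty(M)$.
\item[(b)] For a prescribed $\gamma\in(0,1]$, they define a $C^{1,\gamma}$ law satisfying \eqref{eq:ms}.
\end{enumerate}
\end{theorem}

The exponent in (b) is optimal by \eqref{eq:mslower}. The proof uses small, out-of-phase oscillations of the gains to create a net motion, in the spirit of transport by state-dependent diffusion \cite{Bu}. We add the oscillations one at a time, as in Nash's construction \cite{Na}.

\begin{proof}
Work in a small punctured ball with $r<1$. Set $(\rho,w)=(e^{-1/r},1/r)$ in case (a), and $(\rho,w)=(r^{1+\gamma},1)$ in case (b). For $a_i=\rho\sqrt{D_i}$ we have $2LV=\rho^2\mathcal R(D,V)$, where
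\begin{align*}
\mathcal R(D,V)=\sum_{i=1}^m\Bigl[&D_iA_i^2V+\tfrac12(A_iD_i)(A_iV)\\
&+D_i(A_i\log\rho)(A_iV)\Bigr].
\end{align*}
Start from $D_i=1$ and $V=r^2/2$, for which $\mathcal R\le C_0w$ with some $C_0>0$. We reach $\mathcal R\le-1$ by finitely many corrections, while maintaining
\begin{equation}\label{eq:close}
|D_i-1|+r^{-2}|V-r^2/2|+r^{-1}|\nabla V-x|\le\delta
\end{equation}
for a small $\delta\le1/4$. In case (b) we also maintain $|\partial^\alpha D_i|\le C_\alpha r^{-|\alpha|}$ and $|\partial^\alpha V|\le C_\alpha r^{2-|\alpha|}$ for all $\alpha$. In case (a) we require only that each derivative be bounded by some power of $1/r$.

\emph{Directions of oscillation.} Relabel so that $A_1(0),\dots,A_d(0)$ is a basis. Since $d\ge2$, for each unit vector $\omega$ there is a linear form $\ell$, not proportional to $\langle\omega,\cdot\rangle$, with $\ell(\omega)>0$ and $\ell(A_i(0))\ne0$ for $i\le d$. Write
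\[
\xi_i=A_i\ell,\qquad v_i=(A_iV)/\ell .
\]
For $V=r^2/2$, the vectors $(\xi_i^2)_i$ and $(\xi_iv_i)_i$ have linearly independent limits as $x\to0$ along the ray through $\omega$. This is seen from their first $d$ entries.

By compactness of the unit sphere, we can cover the punctured ball by finitely many open cones, each with its own form $\ell$, as follows. If the ball and $\delta$ are small enough, then on each cone $\ell$ is comparable to $r$, and the Gram determinant of the two vectors has a positive lower bound whenever \eqref{eq:close} holds. Choose smooth functions $\phi_1,\dots,\phi_P$, homogeneous of degree zero and supported in the respective cones, with $\sum_l\phi_l^2=1$.

\emph{One correction.} On the $l$-th cone, using the current $D$ and $V$, put
\[
G=\sum_iD_i\xi_i^2,\qquad z=2\phi_l\sqrt{(C_0+2)w/G}.
\]
Let $p,q\in\R^m$ be the solutions of least norm of
\begin{align*}
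\textstyle\sum_i\xi_i^2p_i&=G,&\textstyle\sum_i\xi_iv_ip_i&=0,\\
\textstyle\sum_i\xi_i^2q_i&=0,&\textstyle\sum_i\xi_iv_iq_i&=2G .
\end{align*}
By the Gram bound, $p$ and $q$ are smooth and satisfy derivative bounds of the same type as $D$. In case (b), let $\varepsilon$ be a small constant and $\theta=\varepsilon^{-2}\log\ell$. In case (a), let $\varepsilon=\ell^\nu$ and $\theta=-\ell^{-2\nu}/(2\nu)$, with $\nu$ large. In both cases $A_i\theta=\xi_i/(\varepsilon^2\ell)$. Define
\begin{align*}
\tilde D_i&=D_i+\varepsilon z(p_i\cos\theta+q_i\sin\theta),\\
\tilde V&=V+\varepsilon^3\ell^2z\cos\theta-\tfrac3{16}\varepsilon^4\ell^2z^2\cos2\theta ,
\end{align*}
with no change outside the cone. Differentiating,
\begin{align*}
A_i\tilde V&=\ell\bigl(v_i-\varepsilon z\xi_i\sin\theta+O(\varepsilon^2)\bigr),\\
A_i^2\tilde V&=A_i^2V-\frac{z\xi_i^2}{\varepsilon}\cos\theta+\tfrac34z^2\xi_i^2\cos2\theta+O(\varepsilon),\\
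\ell A_i\tilde D_i&=\ell A_iD_i+\frac{z\xi_i}{\varepsilon}(q_i\cos\theta-p_i\sin\theta)+O(\varepsilon).
\end{align*}
In case (b) the errors are uniform in $x$. In case (a), $O(\varepsilon^j)$ denotes a term bounded by $C_\nu\varepsilon^jr^{-C}$, where the exponent $C$ does not depend on $\nu$.

Substitute into $\mathcal R(\tilde D,\tilde V)-\mathcal R(D,V)$. The coefficient of $\varepsilon^{-1}$ is $-zG\cos\theta+zG\cos\theta=0$. The terms of order one add up to
\[
z^2G\bigl(\tfrac34\cos2\theta-\cos^2\theta+\tfrac12\sin^2\theta\bigr)=-\tfrac14z^2G .
\]
All other terms are $O(\varepsilon)$, including the change in the term containing $\log\rho$. Hence
\[
\mathcal R(\tilde D,\tilde V)=\mathcal R(D,V)-(C_0+2)w\phi_l^2+O(\varepsilon).
\]
Take $\varepsilon$ small in case (b). In case (a), take $\nu$ large and then shrink the ball. Either way, we can make the last error at most $1/P$, and increase the left side of \eqref{eq:close} by at most $\delta/P$. The derivative bounds persist with new constants and, in case (a), new powers.

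\emph{End of the construction.} After $P$ corrections, $\mathcal R\le-2w+1\le-1$, that is, $LV\le-\rho^2/2$. In case (a), all derivatives of $a_i=e^{-1/r}\sqrt{D_i}$ tend to zero at the target, so $a_i$ is smooth. In case (b), $|\partial^\alpha a_i|\le C_\alpha r^{1+\gamma-|\alpha|}$, so $a_i$ is $C^{1,\gamma}$. Use a cutoff to extend each $a_i$ from a smaller ball to a function that is smooth and positive on $M\setminus\{x_{eq}\}$. Lemma~\ref{lem:global} completes the proof.
\end{proof}

\section{Examples}

\subsection{A Planar Domain with Obstacles}
For $d=2$ and $\gamma=1$ we have $b=1/5$, $c=4/5$ and $\kappa=64/25$. In every bounded connected smooth planar domain containing the origin, the process
\[
dX=\bigl(|X|^2I-\tfrac65XX^\top\bigr)\circ dW+n(X)\,d\varphi
\]
converges to the origin. If $X(0)\ne0$, then almost surely
\[
\int_0^T|X(t)|^2\,dt\sim\frac{25}4\log T .
\]
The obstacles do not affect this constant.

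\subsection{The Sphere}
On $S^2$ with target $e_3$, take $V=1-x_3$ and $A_i=(I-xx^\top)e_i$, as in \cite{E}. With $\nabla$ the gradient on the sphere, consider the polynomial drift-free law
\[
g_i=2VA_i-\tfrac65(A_iV)\nabla V\quad(i=1,2),\qquad g_3=2VA_3 .
\]
Off the poles, $x_1g_2-x_2g_1=2V(-x_2,x_1,0)$ is nonzero and tangent to the parallel, while $g_3$ is nonzero and tangent to the meridian. At the south pole, $g_1=4e_1$ and $g_2=4e_2$. So the law is nondegenerate.

In normal coordinates, $g_1$ and $g_2$ differ from \eqref{eq:law} with $\gamma=1$ by smooth terms of order $r^3$, and $g_3=O(r^3)$. Thus $\kappa$ is unchanged, and \eqref{eq:logr} and the formula for $Lr^2$ hold up to factors $1+O(r)$. The proof of Theorem~\ref{thm:upper} applies. This law is stabilizing and attains the same optimal constant $25/4$.

\section{Conclusion}

For fully actuated systems in dimension at least two, noise alone stabilizes a prescribed point on bounded smooth domains and compact manifolds. Removing the drift makes the closed loop insensitive to actuator reversals, and reduces the best rate of a smooth law from exponential to $t^{-1/2}$. Under Poisson reversals of any positive rate, restoring a drift improves neither this exponent nor the normalized constant.

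Two questions remain open. For one independent noise per channel we obtained the rate $t^{-1/2}$ with $C^{1,1}$ gains, but we do not know the best constant in that class, or whether $C^\infty$ gains can reach the same exponent. Also, the lower bound concerns time-invariant laws without memory, and it would be useful to know how little memory suffices to overcome it.

\section{AI use}
This note, including its proofs, was produced by an AI system. The examples are analytical, and no simulations were run.

\end{document}
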